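\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\maximize}{maximize}

\title[Competition for an exclusive Agent: a short proof]{Competition for an exclusive Agent: a short proof of the characterization of Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brice\~no-Arias, Hern\'andez-Santib\'a\~nez and Moreno-Garrido characterized the Nash equilibria of a game in which two Principals bid contracts for one Agent under moral hazard. We give a short, self-contained proof of their theorem. We show that a Principal's best-response value is the positive part of the value of her individual contracting problem, however the Agent breaks ties. The characterization is then the equality case of two elementary inequalities. The proof uses no derivatives and applies to utility functions that need not be concave.
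\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\textbf{The Principal-Agent problem.}
A risk-neutral Principal (she) owns a random outcome $X$ whose law depends on a hidden action $a\in A$ of an Agent (he). She pays him a wage $\xi\in\Xi$ that is a function of $X$. He has utility function $u$, bears the cost $c(a)$, and refuses any contract worth less than $R$ to him. She therefore solves
\begin{equation}\label{e:P}\tag{$P$}
\begin{array}{cl}
\displaystyle\maximize_{(\xi,a)\in\Xi\times A} & \E^a[X-\xi]\\[0.2cm]
\text{subject to} & \E^a[u(\xi)-c(a)]\ge R,\qquad
a\in\displaystyle\argmax_{b\in A}\ \E^b[u(\xi)-c(b)].
\end{array}
\end{equation}

\subsection*{Two competing Principals}
When two Principals want the same Agent and he can serve only one, each offer acts as the reservation utility $R$ faced by the other Principal. Brice\~no-Arias, Hern\'andez-Santib\'a\~nez and Moreno-Garrido \cite[Theorem~2.6]{BHM} describe the Nash equilibria of this game in terms of the two problems \eqref{e:P} and the probabilities with which the Agent breaks ties. Their proof estimates the cost of perturbing a contract by means of $1/u'$ (Lemma~A.1), derives sign conditions on equilibria (Lemmas~2.1 and~2.3), and then examines best responses in cases, according to the sign of the profit, the type of deviation and the tie-breaking probability (Proposition~2.5).

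We replace these steps by one computation. The \emph{set} of best responses depends on the tie-breaking rule and can be empty, but the best-response \emph{value} does not depend on the rule. It equals $v^+:=\max\{v,0\}$, where $v$ is the value of \eqref{e:P}. A Principal who wins a tie with probability $\gamma$, and then earns $w\le v$, is thus playing a best response exactly when
\[
\gamma w\le w^+\le v^+
\]
holds with equality throughout. The first equality is the theorem's condition on tie-breaking, and the second is its condition on contracts.

\subsection*{Related literature}
The model and the theorem are due to \cite{BHM}, whose proof is the only earlier one we know. We keep one device from it, the addition of a constant to the Agent's utility in every state. This device is classical; see Grossman and Hart \cite{GH}. Biglaiser and Mezzetti \cite{BM} study competition for an exclusive Agent when adverse selection is also present. Armstrong and Vickers \cite{AV} treat firms as competing directly in the utility they supply, which is the viewpoint taken here. The two deviations behind our formula, withdrawing and slightly outbidding the rival, are the usual ones in Bertrand games and first-price auctions. For instance, Hassidim, Kaplan, Mansour and Nisan \cite[Proposition~3.2]{HKMN} use them to identify pure equilibria of first-price auctions with Walrasian equilibria. Simon and Zame \cite{SZ} study the role of tie-breaking in general discontinuous games. Our contribution is the reduction of the theorem of \cite{BHM} to the equality case above.

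\subsection*{Overview of the paper}
Section~\ref{sec:model} contains the model, the whole proof, and an existence criterion that follows from it. Section~\ref{sec:conclusion} concludes. The Appendix, which the proof does not use, shows that two conventions left implicit in \cite{BHM} cannot be omitted.

\section{The competition model and its equilibria}\label{sec:model}

Principal $i\in\{1,2\}$, whose rival is denoted by $-i$, has data $(X_i,\Xi_i,A_i,u_i,c_i)$ as in \eqref{e:P}. The laws $\P^a$ are absolutely continuous with respect to a reference probability $\P$, and contracts that agree $\P$-a.s.\ are identified. We assume that $u_i\colon\R\to\R$ is continuous, strictly increasing and unbounded below. Every strictly increasing concave function on $\R$ has these properties, so the utility functions of \cite[Section~2]{BHM} are covered. In particular, $u_i$ has a continuous increasing inverse on $\left]-\infty,\sup u_i\right[$.

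The Agent's utility, the Principal's profit and her set of \emph{offers} are
\begin{gather*}
U_i(\xi,a):=\E^a[u_i(\xi)-c_i(a)],\qquad W_i(\xi,a):=\E^a[X_i-\xi],\\
\Sigma_i:=\Big\{(\xi,a)\in\Xi_i\times A_i : a\in\argmax_{b\in A_i}U_i(\xi,b)\Big\}.
\end{gather*}
As in \cite{BHM}, the sets $\Sigma_i$ are nonempty. Her individual problem has value
\[
V_i(R):=\sup\{W_i(s): s\in\Sigma_i,\ U_i(s)\ge R\}\in[-\infty,+\infty],
\]
and $S_i(R)$ denotes its possibly empty set of solutions. These are written $V(X_i,u_i,c_i,R)$ and $S(X_i,u_i,c_i,R)$ in \cite{BHM}.

Fix tie-breaking probabilities $\gamma_1,\gamma_2\in[0,1]$ with $\gamma_1+\gamma_2=1$. If Principal $i$ offers $s\in\Sigma_i$ and her rival offers $t\in\Sigma_{-i}$, she receives
\[
J_i(s,t):=
\begin{cases}
W_i(s), & \text{if } U_i(s)>U_{-i}(t),\\
\gamma_iW_i(s), & \text{if } U_i(s)=U_{-i}(t),\\
0, & \text{if } U_i(s)<U_{-i}(t).
\end{cases}
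\]

\begin{definition}
A pair $(s_1,s_2)\in\Sigma_1\times\Sigma_2$ is a \emph{Nash equilibrium} if $s_i$ maximizes $J_i(\cdot,s_{-i})$ over $\Sigma_i$ for both $i$. We call $(\gamma_1,\gamma_2)$ \emph{consistent} with a pair $(s_1,s_2)$ if, for both $i$,
\[
W_i(s_i)<0\ \Rightarrow\ \gamma_i=0
\qquad\text{and}\qquad
W_i(s_i)>0\ \Rightarrow\ \gamma_i=1.
\]
\end{definition}

\begin{definition}
The \emph{upper-gap} of $\xi\in\Xi_i$ is
\[
\alpha_i(\xi):=\sup\{\delta\in\R: u_i(\xi)+\delta\le\sup u_i\ \ \P\text{-a.s.}\}\in[0,+\infty].
\]
For $\delta<\alpha_i(\xi)$, the \emph{shifted contract} is $\xi_\delta:=u_i^{-1}(u_i(\xi)+\delta)$. A level $R\in\R$ satisfies \eqref{e:H} if
\begin{equation}\label{e:H}\tag{$H_i'$}
\alpha_i(\xi)>0\quad\text{for every }(\xi,a)\in\Sigma_i\text{ with }U_i(\xi,a)=R.
\end{equation}
\end{definition}

We make explicit two conventions that are tacit in \cite{BHM} (see Appendix~\ref{sec:conventions}): shifted contracts belong to $\Xi_i$, and $U_i$ and $W_i$ are finite on $\Sigma_i$. A shift adds $\delta$ to $U_i(\xi,b)$ for every action $b$, so it leaves the Agent's optimal actions unchanged. Hence, for $s=(\xi,a)\in\Sigma_i$ and $\delta<\alpha_i(\xi)$,
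\begin{equation}\label{e:shift}
s^\delta:=(\xi_\delta,a)\in\Sigma_i
\qquad\text{and}\qquad
U_i(s^\delta)=U_i(s)+\delta.
\end{equation}

\subsection{Characterization of Nash equilibria}

We first compute the best-response value.

\begin{lem}\label{lem:value}
Let $i\in\{1,2\}$, $t\in\Sigma_{-i}$ and $R:=U_{-i}(t)$. Then
\[
M:=\sup_{s\in\Sigma_i}J_i(s,t)\le V_i(R)^+,
\]
with equality if $R$ satisfies \eqref{e:H}.
\end{lem}

\begin{proof}
An offer $s$ with $U_i(s)<R$ yields $0$, and any other offer yields at most $W_i(s)^+\le V_i(R)^+$. This is the inequality.

By \eqref{e:shift}, any offer loses once it is shifted far enough down, so $M\ge0$. For equality, it remains to show that $M\ge W_i(s)$ for every $s=(\xi,a)\in\Sigma_i$ with $U_i(s)\ge R$. If $U_i(s)>R$, then $s$ itself yields $W_i(s)$. If $U_i(s)=R$, use \eqref{e:H} to pick $\varepsilon\in\left]0,\alpha_i(\xi)\right[$. For $0<\delta\le\varepsilon$ the offer $s^\delta$ wins, so
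\[
M\ge W_i(s^\delta)=W_i(s)-\E^a[\xi_\delta-\xi].
\]
As $\delta\downarrow0$, the variable $\xi_\delta-\xi$ decreases to $0$. It is bounded by $\xi_\varepsilon-\xi$, whose mean $W_i(s)-W_i(s^\varepsilon)$ is finite. Dominated convergence gives $M\ge W_i(s)$.
\end{proof}

\begin{teo}[{\cite[Theorem~2.6]{BHM}}]\label{thm:main}
Let $(s_1,s_2)\in\Sigma_1\times\Sigma_2$ satisfy $U_1(s_1)=U_2(s_2)=:R_0$, and let $R_0$ satisfy \eqref{e:H} for both $i$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(s_1,s_2)$ is a Nash equilibrium.
\item $(\gamma_1,\gamma_2)$ is consistent with $(s_1,s_2)$, and for some $i\in\{1,2\}$ we have $W_i(s_i)\ge0$, $s_i\in S_i(R_0)$, and either
\begin{enumerate}[label=\textup{(\alph*)}]
\item $W_{-i}(s_{-i})=0$ and $s_{-i}\in S_{-i}(R_0)$, or
\item $W_{-i}(s_{-i})<0$ and $V_{-i}(R_0)\le0$.
\end{enumerate}
\end{enumerate}
\end{teo}

\begin{proof}
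For $j\in\{1,2\}$, put $w_j:=W_j(s_j)$ and $v_j:=V_j(R_0)$. Since $U_j(s_j)=R_0$, we have $w_j\le v_j$, with equality exactly when $s_j\in S_j(R_0)$. Therefore
\begin{equation}\label{e:chain}
J_j(s_j,s_{-j})=\gamma_jw_j\ \le\ w_j^+\ \le\ v_j^+=\sup_{s\in\Sigma_j}J_j(s,s_{-j}),
\end{equation}
the last equality being Lemma~\ref{lem:value}. Thus (i) holds if and only if both inequalities in \eqref{e:chain} are equalities for both $j$.

Equality in the first, for both $j$, is consistency. Equality in the second means $v_j\le w_j^+$, that is, $s_j\in S_j(R_0)$ if $w_j\ge0$, and $v_j\le0$ if $w_j<0$. These are the conditions in (ii), except that (ii) also asks for an index $i$ with $w_i\ge0\ge w_{-i}$. Consistency provides one, because two positive profits would give $\gamma_1+\gamma_2=2$ and two negative profits would give $\gamma_1+\gamma_2=0$.
\end{proof}

\begin{rem}
The implication (ii)$\Rightarrow$(i) uses only the inequality in Lemma~\ref{lem:value}, so it holds without \eqref{e:H}, as in \cite[Remark~2.7]{BHM}. Also, as in \cite[Lemma~2.1]{BHM}, no equilibrium is lost by assuming a tie. If $U_i(s_i)>U_{-i}(s_{-i})$, a small downward shift of $s_i$ still wins and pays a strictly lower wage.
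\end{rem}

\subsection{On the existence of equilibria}

The three alternative sufficient conditions of \cite[Proposition~2.9]{BHM} are the possible sign patterns in the single condition \eqref{e:exist} below.

\begin{cor}
Let $R\in\R$ be such that $S_1(R)$ and $S_2(R)$ are nonempty. If
\begin{equation}\label{e:exist}
\gamma_jV_j(R)=V_j(R)^+\quad\text{for both }j,
\end{equation}
then every pair in $S_1(R)\times S_2(R)$ is a Nash equilibrium giving the Agent utility $R$. Conversely, if $R$ satisfies \eqref{e:H} for both $i$ and some Nash equilibrium gives him utility $R$, then \eqref{e:exist} holds.
\end{cor}

\begin{proof}
Let $s_j\in S_j(R)$ for both $j$. Then $U_j(s_j)=R$, since otherwise a small downward shift would be feasible and cheaper. By \eqref{e:exist}, Principal $j$ receives $V_j(R)^+$, which is the upper bound in Lemma~\ref{lem:value}. Conversely, at an equilibrium with utility $R$, \eqref{e:chain} gives $v_j^+=\gamma_jw_j\le\gamma_jv_j\le v_j^+$.
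\end{proof}

\section{Conclusion}\label{sec:conclusion}

At a tie, a Principal can fall short of her best-response value in two ways, one for each inequality in \eqref{e:chain}. The tie may be broken against her interest, or a more profitable contract may be available. Theorem~\ref{thm:main} says that equilibria are the ties at which neither happens. The only analytic step is one application of dominated convergence. Differentiability and concavity of $u_i$, monotonicity and convexity of $c_i$, compactness of $A_i$ and independence of the outcomes are not needed.

\appendix
\section{On the standing conventions}\label{sec:conventions}

We indicate where \cite{BHM} relies on each convention, and show that the theorem fails if either is simply dropped. Both examples meet the hypotheses listed in \cite[Section~2]{BHM}. They also satisfy \eqref{e:H} at every level, because their utility functions are onto $\R$.

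\subsection{Admissibility of shifted contracts}
This is part of the assertion of \cite[Lemma~A.1(i)]{BHM} that a shifted offer is again an offer. To see that it matters, take $u_i(x)=x$, $A_i=[0,1]$, $c_i(a)=a$, $X_i\equiv1$ and $\Xi_i=\{0\}$. Each Principal has the single offer $(0,0)$, so the only pair of offers is an equilibrium. Both profits equal $1$, and no $(\gamma_1,\gamma_2)$ is consistent with this pair.

\subsection{Finiteness of expectations}
The proof of \cite[Lemma~A.1(iii)]{BHM} obtains a positive shift by dividing by an expectation of the form $\E^a[1/u_i'(\xi_\varepsilon)]$ with $0<\varepsilon<\alpha_i(\xi)$, so it needs this expectation to be finite. One may take that as the convention instead and allow $W_i=-\infty$, with $0\cdot(-\infty)=0$. Our proof still applies, since concavity gives $\xi_\varepsilon-\xi\le\varepsilon/u_i'(\xi_\varepsilon)$, and the dominating variable in Lemma~\ref{lem:value} is again integrable.

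With neither form of the convention the theorem is false. Give the Principals independent copies of the following data, and let $\gamma_1=\gamma_2=1/2$. Let $A=\{0,1\}$, $c(a)=a$ and $u=g^{-1}$, where $g(y):=y+\exp(e^y)-e$. Let $N=1$ under $\P^0$, and let $\P^1(N=n)$ be proportional to $e^{-n}n^{-2}$ on the integers $n\ge3$. For a constant $K>0$, set
\[
X:=K(N-1),\qquad
\Xi:=\{g(\delta),\ g(\ln N+\delta):\delta\in\R\},\qquad
R_0:=\E^1[\ln N]-1>0.
\]
The set $\Xi$ contains $g(0)=0$ and is stable under shifts. The contract $g(\delta)$ induces action $0$, gives utility $\delta$, and has profit $-g(\delta)$, which is negative for $\delta\ge R_0$. The contract $g(\ln N+\delta)$ induces action $1$ and gives utility $R_0+\delta$. Its expected wage is finite exactly when $\sum_{n\ge3}n^{-2}\exp((e^\delta-1)n)<\infty$, that is, when $\delta\le0$.

Choose $K$ so large that $s:=(g(\ln N),1)$ has positive profit, and let both Principals offer $s$. Each receives a positive payoff, while every deviation yields a payoff in $[-\infty,0]$. The pair is therefore an equilibrium, although $(\gamma_1,\gamma_2)$ is not consistent with it.

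\end{document}
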